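# A Short Proof of the Global Convergence Bound for Distributed Neural Policy Gradient in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the distributed neural policy gradient algorithm of Dai, Mo, Yu, and Ren for networked multi-agent reinforcement learning (NMARL). Their main theorem bounds the average gap between the best parameterized policy and the iterates, by way of consensus, temporal difference, and stationarity estimates. We derive it from three elementary lemmas instead. The resulting bound is smaller, holds for every iterate on every sample path, and needs only bounded rewards. The same argument shows that the iterates stay near the uniform policy, so the bound fails if the optimum is taken over all policies rather than over the parameter space. For that comparison we give a counterexample, and we prove convergence up to an approximation error once the projection radius and learning rates are rescaled.

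## I. Introduction

In NMARL, agents with private rewards communicate over a network in order to maximize their average return. Distributed actor-critic and temporal difference (TD) methods for this problem were analyzed with linear approximation in [1], [2]. For a single agent, guarantees with two-layer neural networks were obtained in [3], [4].

Dai, Mo, Yu, and Ren [5] joined these lines of work. Their main result, [5, Theorem 3], bounds the optimality gap of a distributed neural policy gradient algorithm. Its proof controls the disagreement between agents, linearizes the network, analyzes the critic, proves approximate stationarity of the actor, and then invokes an optimality theorem from [4]. Related algorithms with deep networks are treated in [6], [7]. We know of no other proof of the theorem of [5].

Our contributions, compared in Table I, are the following.

(1) We prove the theorem without analyzing the critic or the actor. The network of [5] has Lipschitz constant $\beta=(mN)^{1/2-p}$ in its weights, where $mN$ is the width and $p>1/2$. The return inherits this small constant, so it is almost constant on the parameter space. The other two theorems of [5] follow in the same way.

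(2) We determine the scope of the theorem. In [5], the optimal value is written as $\max_{\pi_\theta}J(\pi_\theta)$, and the policy parameter space is defined to be a product of balls. We take the maximum over that space. Parts of [5] suggest that the optimum over all policies may have been intended. For that comparator we recover the bound from the approximation estimate used in [5]. We also show that this estimate is invalid and that the bound itself can fail.

(3) We prove a corrected theorem for arbitrary comparators. It is not needed for (1).

**Table I. Overview of the optimality bounds**

| Result | Comparator | Assumptions | Analysis of the updates |
|---|---|---|---|
| [5, Theorem 3] | $\max_{\pi_\theta}J(\pi_\theta)$ | 1–5, realizability | Required |
| Theorem 1(i) | Best in the parameter space | 2 | None |
| Theorem 1(ii) | Any, with approximation error | 2 | None |
| Theorem 2 (rescaled algorithm) | Any, with approximation error | 1, 2, 5, self-loops | Required |

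The tools are known. Lemma 1 is due to Kakade and Langford [8], Lemma 2 is folklore, and the function $u_\theta$ and its use come from [4]. The effect of output scaling on training is studied in [9], [10] and, for actor-critic methods, in [11]. What we add is the observation that these tools already contain the theorem of [5].

Sections II–IV describe the setting. Section V gives the complete short proof, Section VI treats unrestricted policies, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $P_S$ for the projection onto a closed convex set $S$. For a probability measure $\varrho$, the inner product, norm, and distance of $L^2(\varrho)$ carry the subscript $\varrho$. The law $N(0,I_d/d)$ is denoted by $\mu$.

### B. Network

At time $t$, the agents $1,\dots,N$ communicate over a directed graph with weight matrix $A(t)=[a_{ij}(t)]$, where $a_{ij}(t)>0$ exactly when $i$ hears from $j$.

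**Assumption 1.** Each $A(t)$ is doubly stochastic, with nonzero entries at least $\alpha>0$. For some integer $D$, the union of the graphs over each window $kD\le t<(k+1)D$ is strongly connected.

## III. NMARL Problem

Consider a Markov decision process with state $s$, initial law $\zeta$, and discount factor $\gamma\in(0,1)$. The joint action $a=(a_1,\dots,a_N)$ lies in a finite product set $\mathcal A$. Write $z=(s,a)$, let $r_i(z)$ be the reward of agent $i$, and put $\bar r=\frac1N\sum_ir_i$.

**Assumption 2.** $|r_i(z)|\le R_0$ for all $i$ and $z$.

For a joint policy $\pi$, let

$$Q^\pi(z)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\bar r(z_t)\,\Big|\,z_0=z\Big].\tag{1}$$

Set $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$, $A^\pi=Q^\pi-V^\pi$, and $J(\pi)=\mathbb E_\zeta V^\pi$. Assumption 2 gives $|Q^\pi|\le R_0$.

The visitation measure is $\sigma_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(z_t)$, and $\nu_\pi$ is its state marginal. Thus $J(\pi)=\mathbb E_{\sigma_\pi}\bar r$. The stationary law of $z_t$ is denoted by $\varsigma_\pi$.

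## IV. Distributed Neural Policy Gradient Algorithm

### A. Approximate Q-function and policy function

Fix $p\in(\frac12,1)$ and put

$$n=mN,\qquad \beta=n^{1/2-p}\le1.$$

Split the $n$ neurons into blocks $I_1,\dots,I_N$ of size $m$. Block $i$ reads a unit feature vector $x_i=\phi_i(s,a_i)\in\mathbb R^d$. For $W=(w_1,\dots,w_n)$, the network of [5] is

$$\widehat Q(z;W)=n^{-p}\sum_{i=1}^N\sum_{r\in I_i}b_r\,\mathrm{ReLU}(w_r^\top x_i)=\psi(z;W)^\top W,\tag{2}$$

where $\psi_r(z;W)=n^{-p}b_r\mathbf 1\{w_r^\top x_i>0\}x_i$ for $r\in I_i$. The fixed signs $b_r\sim\mathrm{Unif}\{\pm1\}$ and the initial weights $w_r(0)\sim\mu$ are independent.

The critic and the actor share the parameter space $S_B$. It consists of all $W$ whose $N$ blocks each lie within $B/\sqrt N$ of their initial values. In particular, $\|W-W(0)\|\le B$ on $S_B$.

Agent $i$ owns block $\theta_i$ of the policy parameter $\theta\in S_B$ and plays the softmax of the $i$-th summand of (2). Multiplying the local policies gives

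$$\pi_\theta(a|s)\propto\exp\widehat Q(s,a;\theta).\tag{3}$$

### B. The algorithm

Write $\pi_k=\pi_{\theta(k)}$, $\sigma_k=\sigma_{\pi_k}$, and $\varsigma_k=\varsigma_{\pi_k}$.

**Algorithm 1** ([5]). Start from $\theta(0)=W(0)$ and perform two steps for each $k=0,\dots,K-1$.

*Distributed critic step.* Set $W_i(0)=W(0)$. For each $t<T_c$, draw a fresh transition $(z,z')$ of $\pi_k$ with $z\sim\varsigma_k$, and update

$$\begin{aligned}\delta_i(t)&=\widehat Q(z;W_i(t))-(1-\gamma)r_i(z)-\gamma\widehat Q(z';W_i(t)),\\ W_i(t+1)&=P_{S_B}\Big(\sum_ja_{ij}(t)W_j(t)-\eta_t\delta_i(t)\psi(z;W_i(t))\Big),\end{aligned}\tag{4}$$

where $\eta_t=(1-\gamma)/(24\sqrt{t+1})$. The output $\widehat Q_{i,k}$ is the network with parameter $\sum_{t<T_c}\eta_tW_i(t)/\sum_{t<T_c}\eta_t$.

*Decentralized actor step.* Draw an i.i.d. batch $\mathcal B$ from $\sigma_k$ and update

$$\widehat g_{i,k}=\frac1{|\mathcal B|}\sum_{z\in\mathcal B}\widehat Q_{i,k}(z)\nabla_{\theta_i}\log\pi_{\theta(k)}(a|s),\qquad\theta(k+1)=P_{S_B}\big(\theta(k)+\eta_a\widehat g_k\big),\tag{5}$$

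where $\widehat g_k$ has blocks $\widehat g_{i,k}$.

## V. Global Convergence of Distributed Neural Policy Gradient Algorithm

### A. The statement to be proved

The theorem of [5] makes three more assumptions, which our proof will not use.

**Assumption 3.** For all policies $\pi,\pi'$, all $i$, $y\ne0$, and $\tau>0$, we have $\Pr(|y^\top x_i|\le\tau)\le c_0\tau/\|y\|$ when $s\sim\nu_\pi$ and $a\sim\pi'(\cdot|s)$.

**Assumption 4.** $\nabla_\theta J(\pi_\theta)$ is $L$-Lipschitz, and the variance of each $\widehat g_{i,k}$ over the batch is at most $\sigma_\xi^2/(N|\mathcal B|)$.

**Assumption 5.** $\|d\sigma_k/d\varsigma_k\|_{\varsigma_k}\le\kappa_a$ for all $k$.

Given a comparator $\pi^*$, put

$$u_\theta=\frac{d\sigma_{\pi^*}}{d\sigma_{\pi_\theta}}-\frac{d\nu_{\pi^*}}{d\nu_{\pi_\theta}}+\widehat Q(\cdot;\theta).\tag{6}$$

The densities exist because $\pi_\theta$ gives every action positive probability. Define also

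$$\begin{aligned}\mathcal F_{B,m}&=\{\psi(\cdot;W(0))^\top W:\ W\in S_B\},\\ \mathcal F_{B,\infty}&=\Big\{\frac1N\sum_i\int\mathbf 1\{w^\top x_i>0\}\,x_i^\top\iota_i(w)\,d\mu(w):\ \|\iota_i(w)\|_\infty\le \frac B{\sqrt d}\Big\}.\end{aligned}\tag{7}$$

In [5], the second class is written with a single input $x$, which we interpret by averaging over agents. It also carries the offset $\lim_{m\to\infty}\widehat Q(z;W(0))$. This offset is zero, since independence of the signs gives $\mathbb E\,\widehat Q(z;W(0))^2\le\beta^2$.

Let $J(\pi^*)=\max_{\pi_\theta}J(\pi_\theta)$. Suppose that Assumptions 1–5 hold, that $\eta_a<1/(2L)$, $K\ge4L^2$, and $T_c=\mathcal O(n^{2p-1})$, and that $Q^{\pi_k},u_{\theta(k)}\in\mathcal F_{B,\infty}$ for all $k$. Then [5, Theorem 3] asserts that

$$\begin{aligned}\frac{1-\gamma}K\sum_{k<K}\mathbb E[J(\pi^*)-J(\pi_k)]\le{}&\frac{8(B+\eta_aR_0)\sqrt{R_0}}{\sqrt{\eta_aK}}+\frac{4(B+\eta_aR_0)\sigma_\xi}{\sqrt{|\mathcal B|}}\\&+\tilde{\mathcal O}\big(B^{\frac94}N^{\frac14}T_c^{-\frac38}\big)+\mathcal O\big(B^{\frac94}m^{\frac{1-2p}8}N^{\frac{3-2p}8}\big).\end{aligned}\tag{8}$$

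The proof in [5] uses the hypothesis on $u_{\theta(k)}$ only to claim the approximation estimate

$$\mathbb E\,\mathrm{dist}_{\sigma_k}(u_{\theta(k)},\mathcal F_{B,m})^2=\mathcal O(Bn^{-p}).\tag{9}$$

The $\mathcal O$-notation of [5] absorbs lower powers of $B$ into higher ones, so $B$ is understood to be bounded away from zero. We follow this convention.

### B. Preliminary results

**Lemma 1** ([8]). *Suppose Assumption 2 holds. Any joint policies $\pi,\pi'$ satisfy*

$$(1-\gamma)\big(J(\pi')-J(\pi)\big)=\mathbb E_{\sigma_{\pi'}}Q^\pi-\mathbb E_{\nu_{\pi'}}V^\pi,\tag{10}$$

$$(1-\gamma)\big|J(\pi')-J(\pi)\big|\le R_0\,\mathbb E_{s\sim\nu_{\pi'}}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1.\tag{11}$$

*Proof.* Along a trajectory of $\pi'$, the Bellman equation gives

$$\mathbb E[Q^\pi(z_t)-V^\pi(s_t)]=\mathbb E[(1-\gamma)\bar r(z_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)].$$

Multiplying by $(1-\gamma)\gamma^t$ and summing over $t$ gives (10). Its right side equals $\mathbb E_{\nu_{\pi'}}\sum_a(\pi'-\pi)(a|s)\,Q^\pi(s,a)$, which gives (11). ∎

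**Lemma 2.** *For $f,h\in\mathbb R^{\mathcal A}$, we have $\|\mathrm{softmax}(f+h)-\mathrm{softmax}(f)\|_1\le\|h\|_\infty$.*

*Proof.* Let $q_t=\mathrm{softmax}(f+th)$. Then $\dot q_t(a)=q_t(a)(h(a)-\mathbb E_{q_t}h)$, so $\|\dot q_t\|_1\le(\mathrm{Var}_{q_t}h)^{1/2}\le\|h\|_\infty$. Integrate over $t\in[0,1]$. ∎

**Lemma 3.** *For all $W,W'$, we have $\|\widehat Q(\cdot;W)-\widehat Q(\cdot;W')\|_\infty\le\beta\|W-W'\|$. Moreover,*

$$\|\widehat Q(\cdot;W)-g\|_\infty\le2B\beta\qquad\text{for all }W\in S_B,\ g\in\mathcal F_{B,m}.\tag{12}$$

*Proof.* Since ReLU is 1-Lipschitz, the first difference is at most $n^{-p}\sum_r\|w_r-w_r'\|\le\beta\|W-W'\|$. Since also $\|\psi\|\le\beta$, both functions in (12) lie within $B\beta$ of $\widehat Q(\cdot;W(0))$. ∎

### C. Global convergence of Algorithm 1

**Theorem 1.** *Suppose Assumption 2 holds. The following bounds are valid for every initialization, every sample path, and every $k$.*

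*(i) If $\pi^*$ maximizes $J(\pi_\theta)$ over the parameter space $S_B$, then*

$$(1-\gamma)\big(J(\pi^*)-J(\pi_k)\big)\le2R_0B\beta.\tag{13}$$

*In particular, (8) holds.*

*(ii) If $\pi^*$ is an arbitrary joint policy, then*

$$(1-\gamma)\big(J(\pi^*)-J(\pi_k)\big)\le2R_0B\beta+R_0\,\mathrm{dist}_{\sigma_k}(u_{\theta(k)},\mathcal F_{B,m}).\tag{14}$$

*In particular, (8) holds whenever (9) does.*

*Proof.* (i) By (3) and Lemmas 1–3, all $\theta,\theta'$ satisfy

$$(1-\gamma)|J(\pi_{\theta'})-J(\pi_\theta)|\le R_0\|\widehat Q(\cdot;\theta')-\widehat Q(\cdot;\theta)\|_\infty\le R_0\beta\|\theta'-\theta\|.\tag{15}$$

The projection in (5) keeps $\theta(k)$ in $S_B$, whose diameter is $2B$. This proves (13). The first three terms on the right of (8) are nonnegative, and the last one dominates (13) because

$$B\beta\le B^{-5/4}\cdot B^{9/4}N^{1/4}\beta^{1/4}=\mathcal O\big(B^{\frac94}m^{\frac{1-2p}8}N^{\frac{3-2p}8}\big).$$

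(ii) Changing measure in (10) and using (6), we obtain

$$(1-\gamma)\big(J(\pi^*)-J(\pi_k)\big)=\mathbb E_{\sigma_k}\big[Q^{\pi_k}\big(u_{\theta(k)}-\widehat Q(\cdot;\theta(k))\big)\big].$$

By (12), this is at most $R_0(\|u_{\theta(k)}-g\|_{\sigma_k}+2B\beta)$ for each $g\in\mathcal F_{B,m}$, which proves (14). Under (9), the expected distance is $\mathcal O(B^{1/2}\beta^{1/2})$, and the last term of (8) absorbs it as well. ∎

This completes the proof of the main theorem. The two theorems that precede it in [5] are equally quick. Where the gradient exists, let $\rho(k)=[P_{S_B}(\theta(k)+\eta_a\nabla_\theta J(\pi_k))-\theta(k)]/\eta_a$.

**Corollary 1.** *Suppose Assumption 2 holds. For every $g\in\mathcal F_{B,m}$,*

$$\|\widehat Q_{i,k}-g\|_\infty^2\le4B^2\beta^2,\qquad\|\rho(k)\|^2\le R_0^2\beta^2/(1-\gamma)^2.$$

*Proof.* The averaged critic parameter lies in the convex set $S_B$, so (12) applies. The projection is nonexpansive, so $\|\rho(k)\|\le\|\nabla_\theta J(\pi_k)\|$, and (15) applies. ∎

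Taking $g$ to be the linearized TD fixed point gives [5, Theorem 1], whose bound contains $\mathcal O(B^3\beta)$. The second inequality gives [5, Theorem 2], whose bound contains $\mathcal O(B^{5/2}N^{1/2}\beta^{1/2})$.

**Remark 1.** The proof uses nothing about the algorithm except its projections. Thus (8) reflects the small size of the policy class, and it is not evidence that the updates improve the policy.

## VI. Comparison with Unrestricted Policies

### A. Failure of the bound for Algorithm 1

Let $\pi^{\mathrm u}$ be the policy that chooses actions uniformly.

**Proposition 1.** *Suppose Assumption 2 holds. For every $k$,*

$$(1-\gamma)\,\mathbb E|J(\pi_k)-J(\pi^{\mathrm u})|\le R_0\big(B+\sqrt{|\mathcal A|}\big)\beta.$$

*Proof.* Lemmas 2 and 3 give $\|\pi_k(\cdot|s)-\pi^{\mathrm u}(\cdot|s)\|_1\le B\beta+\max_a|\widehat Q(s,a;W(0))|$. The maximum has second moment at most $|\mathcal A|\beta^2$. Apply (11) with $\pi'=\pi^{\mathrm u}$, whose visitation measure is deterministic. ∎

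Fix any problem, in any dimension, in which some policy $\pi^*$ is better than $\pi^{\mathrm u}$. Let $m,K,|\mathcal B|,T_c\to\infty$ with the other constants fixed. The left side of (8) then has a positive limit, while the right side tends to zero. The hypotheses of [5] do not rule this out.

**Example 1.** Take $N=d=1$, one state, actions $a=\pm1$, feature $x=a$, reward $r=a$, and $B=18$. Then

$$J(\pi_\theta)=\tanh\frac{\widehat Q(1;\theta)-\widehat Q(-1;\theta)}2=\tanh\Big(\frac{1}{2m^p}\sum_rb_rw_r\Big),\qquad\theta=(w_1,\dots,w_m).$$

The optimal policy $\pi^*$ always plays $1$. Its return is $1$, which is also the supremum over unconstrained $\theta$.

Let $m$ be so large that $B\beta\le\frac12$. By Chebyshev's inequality, the event $\max_a|\widehat Q(a;W(0))|\le\frac12$ has probability at least $1-8\beta^2$. On this event, $|\widehat Q|\le1$ throughout $S_B$.

Assumptions 1–5 then hold with $R_0=c_0=L=\kappa_a=1$ and $\sigma_\xi=2$. Indeed, $|yx|=|y|$, $|\tanh''|\le1$, $\sigma_k=\varsigma_k$, and each summand in (5) has norm at most $2$.

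Choosing $\iota$ constant on each half-line shows that $\mathcal F_{B,\infty}$ contains every function bounded by $9$. It therefore contains $Q^{\pi_\theta}$ and $u_\theta$ for all $\theta\in S_B$, because

$$u_\theta(1)=e^{\widehat Q(-1;\theta)-\widehat Q(1;\theta)}+\widehat Q(1;\theta),\qquad u_\theta(-1)=\widehat Q(-1;\theta)-1.$$

Nevertheless, every iterate satisfies $J(\pi^*)-J(\pi_k)\ge1-\tanh1>\frac15$. With $\eta_a=\frac14$, $K=|\mathcal B|=m$, and $T_c=\lceil m^{2p-1}\rceil$, the right side of (8) tends to zero.

**Remark 2.** The example meets the hypotheses with probability tending to one. Requiring them almost surely would make the statement vacuous for $m\ge2d$. To see this, note that members of $\mathcal F_{B,\infty}$ are bounded by $B$, while $\mathbb E_{\sigma_0}u_{\theta(0)}=\mathbb E_{\sigma_0}\widehat Q(\cdot;W(0))$. With positive probability, all signs equal $1$ and the first $2d$ weights are near large multiples of the signed coordinate vectors. In that case $\widehat Q(\cdot;W(0))>B$ everywhere.

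**Remark 3.** The step that fails is (9), which is carried over from the case $p=\frac12$ in [4]. For $p>\frac12$, the class $\mathcal F_{B,m}$ shrinks to $\{0\}$, while $\mathcal F_{B,\infty}$ does not depend on $m$. This obstruction is present in every dimension. We chose $d=1$, which the statement in [5] allows, so that its hypotheses can be checked exactly.

### B. Global convergence after rescaling

Lemma 3 suggests a repair. The *rescaled algorithm* is Algorithm 1 with radius $B/\beta$ and learning rates $\eta_t/\beta^2$ and $\eta_a/\beta^2$. We keep the class $\mathcal F_{B,\infty}$ and, in view of Remark 2, replace membership by the distance

$$\varepsilon_k=\mathrm{dist}_{\varsigma_k}(Q^{\pi_k},\mathcal F_{B,\infty})+\mathrm{dist}_{\sigma_k}(u_{\theta(k)},\mathcal F_{B,\infty}).$$

From now on, $C$ denotes constants depending only on $N,d,B,R_0,\gamma,\kappa_a,\alpha$, and $D$.

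**Theorem 2.** *Suppose Assumptions 1, 2, and 5 hold, all $a_{ii}(t)$ are positive, and $0<\eta_a\le(1-\gamma)/(8R_0)$. For any joint policy $\pi^*$, the rescaled algorithm satisfies*

$$\frac{1-\gamma}K\sum_{k<K}\mathbb E[J(\pi^*)-J(\pi_k)]\le C\Big[\frac1{\eta_aK}+\frac1{|\mathcal B|}+\frac{1+\ln T_c}{\sqrt{T_c}}+m^{\frac12-p}+m^{-\frac{1-p}3}+\frac1K\sum_{k<K}\mathbb E\varepsilon_k^2\Big]^{1/2}.$$

The proof is in the Appendix. The rates in $K$ and $|\mathcal B|$ are those of (8), but the exponents of $T_c$ and $m$ differ. Both width terms vanish exactly when $\frac12<p<1$.

## VII. Conclusions

The global convergence bound of [5] follows from the Lipschitz continuity of the return on the parameter space. The same fact prevents the algorithm from approaching an unrestricted optimum as the width grows with the radius fixed. Rescaling the radius and learning rates removes this obstruction. The optimal rates for the rescaled algorithm remain to be determined.

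## Appendix

This appendix serves only Theorem 2. It combines the consensus argument of [12], linearization in the style of [3], [13], the TD inequality of [14], and the projected gradient argument of [4], [15]. We use three published facts.

* **(F1)** [12, Lemma 3.2]. Under Assumption 1 with positive diagonals, there is $\lambda=\lambda(N,\alpha,D)\in(0,1)$ such that each entry of $A(t)\cdots A(t'+1)$ is within $C\lambda^{t-t'}$ of $1/N$.
* **(F2)** [16, Theorem 8.3.23]. For a class of sets of VC dimension $V\ge1$, the empirical law $\widehat\mu$ of $m$ i.i.d. samples from $\mu$ satisfies $\mathbb E\sup_H|\widehat\mu(H)-\mu(H)|\le C\sqrt{V/m}$.
* **(F3)** [17, Theorem 4.12]. For bounded $Y\subset\mathbb R^m$, we have $\mathbb E\sup_{y\in Y}|\sum_rb_r\mathrm{ReLU}(y_r)|\le2\,\mathbb E\sup_{y\in Y}|\sum_rb_ry_r|$.

Change variables to $v=\beta(W-W(0))$. Then $v$ ranges over the product $U$ of $N$ balls of radius $B/\sqrt N$ about zero. Put

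$$F(z;v)=\widehat Q(z;W),\quad\varphi(z;v)=\psi(z;W)/\beta,\quad\varphi_0=\varphi(\cdot;0),\quad\ell_v=\varphi_0^\top v.$$

We have $\|\varphi\|\le1$. In these coordinates, the rescaled algorithm is (4)–(5) for $F,\varphi,U$, started at zero, with learning rates $\eta_t$ and $\eta_a$.

### A. Linearization and approximation

**Lemma 4.** *There is a function $\omega$ of the initialization, with $\mathbb E\omega\le C(m^{1/2-p}+m^{-(1-p)/3})$, such that:*

*(i) $\|\varphi(z;v)-\varphi_0(z)\|\le\omega$ and $|F(z;v)-\ell_v(z)|\le\omega$ for all $z$ and all $v\in U$;*

*(ii) $\min_{v\in U}\|g-\ell_v\|_\varrho\le\omega$ for all $g\in\mathcal F_{B,\infty}$ and all probability measures $\varrho$.*

*Proof.* Let $\mu_i$ be the empirical law of the initial weights in block $i$. Put $\chi=\max_i\sup_H|\mu_i(H)-\mu(H)|$, where $H$ ranges over intersections of two half-spaces. This class has VC dimension bounded in terms of $d$, so (F2) gives $\mathbb E\chi\le Cm^{-1/2}$. Applying (F3) to each block gives $\mathbb E\|F(\cdot;0)\|_\infty\le2N\sqrt m\,n^{-p}$. Define

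$$\tau=n^{-2(1-p)/3},\qquad\omega_1^2=(\sqrt d+B^2)\tau+\chi,\qquad\omega=(B+1)\omega_1+\|F(\cdot;0)\|_\infty.$$

The bound on $\mathbb E\omega$ follows.

(i) Neuron $r\in I_i$ can change its activation at $z$ only if $|w_r(0)^\top x_i|\le\tau$ or $\|w_r-w_r(0)\|>\tau$. The first case covers a fraction at most $\tau\sqrt d+\chi$ of the neurons. The second covers a fraction at most $B^2/(n\beta^2\tau^2)=B^2\tau$. Hence $\|\varphi(z;v)-\varphi_0(z)\|\le\omega_1$. Integrating along the segment from $0$ to $v$ gives $|F(z;v)-F(z;0)-\ell_v(z)|\le B\omega_1$.

(ii) Let $\|h\|_\varrho=1$ and $y_i(w)=\mathbb E_\varrho[h\,\mathbf 1\{w^\top x_i>0\}x_i]$. Write $\|y_i(w)\|^2$ as a double integral over $\varrho\otimes\varrho$. The integrand depends on $w$ only through the indicator of an intersection of two half-spaces. Therefore $\int\|y_i\|^2d\mu\le\int\|y_i\|^2d\mu_i+\chi$, and Cauchy–Schwarz yields

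$$\langle h,g\rangle_\varrho\le\frac BN\sum_i\Big(\int\|y_i\|^2d\mu_i\Big)^{1/2}+B\sqrt\chi=\max_{v\in U}\langle h,\ell_v\rangle_\varrho+B\sqrt\chi.$$

If $g$ lies outside the compact convex set $\{\ell_v:v\in U\}$, take $h$ to point from the projection of $g$ toward $g$. The distance is then at most $B\sqrt\chi\le\omega$. ∎

### B. Convergence of the distributed critic step

**Lemma 5.** *Under the hypotheses of Theorem 2, condition on an initialization with $\omega\le1$ and on $\theta(k)$. Then*

$$\mathbb E\|\widehat Q_{i,k}-Q^{\pi_k}\|_{\varsigma_k}^2\le C\Big(\varepsilon_k^2+\omega+\frac{1+\ln T_c}{\sqrt{T_c}}\Big).$$

*Proof.* Write (4) as $v_i(t+1)=P_U(y_i(t)-\eta_tg_i(t))$, where $y_i(t)=\sum_ja_{ij}(t)v_j(t)\in U$. Lemma 4 gives $|F|\le B+1$. Hence $\|g_i(t)\|\le C$ and $\|v_i(t+1)-y_i(t)\|\le C\eta_t$.

Let $\bar v(t)$ be the mean over agents and $c_t=\max_i\|v_i(t)-\bar v(t)\|$. Unrolling the recursion and using (F1) gives $c_t\le C\sum_{t'<t}\lambda^{t-t'}\eta_{t'}$. Since $\eta_t$ decreases,

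$$\sum_{t<T_c}\eta_tc_t\le C\sum_{t<T_c}\eta_t^2\le C(1+\ln T_c).\tag{16}$$

By Lemma 4(ii), choose $v^*\in U$ with $\|Q^{\pi_k}-\ell_{v^*}\|_{\varsigma_k}\le\varepsilon_k+\omega$. Put $q_t=\ell_{\bar v(t)}$ and $f_t=q_t-Q^{\pi_k}$. By Lemma 4(i), the average $\frac1N\sum_ig_i(t)^\top(y_i(t)-v^*)$ is within $C(\omega+c_t)$ of

$$\big(q_t(z)-(1-\gamma)\bar r(z)-\gamma q_t(z')\big)\big(q_t(z)-\ell_{v^*}(z)\big).$$

Let $\mathcal P$ be the transition operator of $\pi_k$, which is nonexpansive on $L^2(\varsigma_k)$. By the Bellman equation, the mean of this product over $(z,z')$ is

$$\begin{aligned}\langle(I-\gamma\mathcal P)f_t,\ f_t+Q^{\pi_k}-\ell_{v^*}\rangle_{\varsigma_k}&\ge(1-\gamma)\|f_t\|_{\varsigma_k}^2-2(\varepsilon_k+\omega)\|f_t\|_{\varsigma_k}\\&\ge\tfrac{1-\gamma}2\|f_t\|_{\varsigma_k}^2-C(\varepsilon_k^2+\omega).\end{aligned}$$

Set $M_t=\frac1N\sum_i\mathbb E\|v_i(t)-v^*\|^2$. Neither doubly stochastic averaging nor projection increases this quantity, so

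$$M_{t+1}\le M_t-(1-\gamma)\eta_t\mathbb E\|f_t\|_{\varsigma_k}^2+C\eta_t(\varepsilon_k^2+\omega+\mathbb Ec_t+\eta_t).$$

Sum over $t$, using (16), $M_0\le B^2$, and $\sum_t\eta_t\ge\sqrt{T_c}/C$. Jensen's inequality then gives the claimed bound for the $\eta_t$-weighted average of the $q_t$. That average differs from $\widehat Q_{i,k}$ by at most $\omega+\sum_t\eta_tc_t/\sum_t\eta_t$, and (16) finishes the proof. ∎

### C. Proof of Theorem 2

Condition on an initialization with $\omega\le1$, and let $v_k\in U$ correspond to $\theta(k)$.

*Smoothness.* Put $G(\pi)=\mathbb E_{\sigma_\pi}[A^\pi\varphi_0]$. Inequality (11) holds for every initial law and every bounded reward. Apply it once to compare $A^\pi$ with $A^{\pi'}$, and once with the reward $A^{\pi'}y^\top\varphi_0$, $\|y\|=1$, to compare the visitation measures. This gives

$$\|G(\pi)-G(\pi')\|\le L_0\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1,\qquad L_0=\frac{4R_0}{1-\gamma}.$$

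Let $\tilde\pi_v$ be the softmax policy of $\ell_v$, and put $\Phi(v)=(1-\gamma)J(\tilde\pi_v)$. The policy gradient theorem [18] states that $\nabla\Phi(v)=G(\tilde\pi_v)$. By Lemmas 2 and 4, $\nabla\Phi$ is $L_0$-Lipschitz and $\|\nabla\Phi(v_k)-G(\pi_k)\|\le L_0\omega$.

*Gradient error.* Let $e_k=\widehat g_k-\nabla\Phi(v_k)$. If every critic were exact, $\widehat g_k$ would have mean $\mathbb E_{\sigma_k}[A^{\pi_k}\varphi(\cdot;v_k)]$, which is within $2R_0\omega$ of $G(\pi_k)$. By Assumption 5, the actual critic shifts block $i$ of this mean by at most $2\kappa_a\|\widehat Q_{i,k}-Q^{\pi_k}\|_{\varsigma_k}$. The summands of $\widehat g_k$ are bounded by $C$, so Lemma 5 yields

$$\mathbb E\|e_k\|^2\le C\Big(\frac1{|\mathcal B|}+\mathbb E\varepsilon_k^2+\omega+\frac{1+\ln T_c}{\sqrt{T_c}}\Big).\tag{17}$$

*Ascent.* Put $\Delta_k=(v_{k+1}-v_k)/\eta_a$. The projection satisfies

$$(\widehat g_k-\Delta_k)^\top(v-v_{k+1})\le0\qquad\text{for all }v\in U.\tag{18}$$

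Taking $v=v_k$ gives $\widehat g_k^\top\Delta_k\ge\|\Delta_k\|^2$. Since $\eta_aL_0\le\frac12$,

$$\Phi(v_{k+1})-\Phi(v_k)\ge\eta_a\big(\tfrac34\|\Delta_k\|^2-\|e_k\|\|\Delta_k\|\big)\ge\eta_a\big(\tfrac14\|\Delta_k\|^2-\tfrac12\|e_k\|^2\big).$$

Summing and using $|\Phi|\le R_0$, we obtain

$$\sum_{k<K}\|\Delta_k\|^2\le\frac{8R_0}{\eta_a}+2\sum_{k<K}\|e_k\|^2.\tag{19}$$

*Optimality.* Choose $v\in U$ with $\|u_{\theta(k)}-\ell_v\|_{\sigma_k}\le\varepsilon_k+\omega$. By (18), $\widehat g_k^\top(v-v_k)\le(2B+\eta_a\|\widehat g_k\|)\|\Delta_k\|\le C\|\Delta_k\|$. Since $A^{\pi_k}$ has mean zero given the state, (10) gives

$$\begin{aligned}(1-\gamma)\big(J(\pi^*)-J(\pi_k)\big)&=\mathbb E_{\sigma_k}\big[A^{\pi_k}\big(u_{\theta(k)}-F(\cdot;v_k)\big)\big]\\&\le G(\pi_k)^\top(v-v_k)+2R_0(\varepsilon_k+2\omega)\\&\le C\big(\|\Delta_k\|+\|e_k\|+\varepsilon_k+\omega\big).\end{aligned}$$

Average over $k$ and the samples, and apply Cauchy–Schwarz, (17), and (19). This proves the theorem conditionally, with $\omega$ in place of the two width terms. When $\omega>1$, the same conditional bound holds because the gap is at most $2R_0$. Jensen's inequality over the initialization and Lemma 4 complete the proof. ∎
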